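# Deterministic Quasi-Polynomial Approximation of the Entropy of Gaussian Mixtures with Structured Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a Gaussian mixture model (GMM) is easy to estimate by sampling, but deterministic approximations with guarantees scale poorly. We show that the convergent series of Dahlke and Pacheco (2023) need an order exponential in the dimension, even for one Gaussian. We then give a deterministic algorithm that approximates the entropy of an $M$-component GMM on $\mathbb R^d$ to additive error $\varepsilon$ in $\mathrm{poly}(M,d)+\exp(\mathrm{polylog}(M/\varepsilon))$ real arithmetic operations, under a structural condition on the covariances. The condition holds if they are shared, spherical, diagonal or commuting. It also holds if they are diagonal plus a positive semidefinite matrix of polylogarithmic rank, or if their correlation matrices have polylogarithmic condition number. Weights, means and scales are arbitrary, and no separation is assumed. The result is asymptotic, and the bound is not quasi-polynomial for unrestricted covariances.

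## 1 Introduction

The entropy of a GMM appears in variational inference, experimental design and the analysis of Gaussian channels. Monte Carlo estimates it in time polynomial in the dimension $d$, the number of components $M$ and the inverse error $1/\varepsilon$. Its guarantee is only probabilistic, however, and much work has gone into deterministic substitutes.

These substitutes give up either accuracy or scalability. Pairwise bounds [10] are cheap but leave a gap that cannot be tuned. Tensor quadrature [18] converges, at a cost exponential in $d$. Dahlke and Pacheco [3] showed that the expansion of Huber et al. [7] can diverge, and replaced it by convergent polynomials in the density. They left open the rate of convergence and the poor scaling with order and number of components. The underlying question is whether a deterministic method can be accurate while avoiding exponential cost in both $d$ and $M$.

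We give a positive answer for the covariance families in common use. Definition 2.1 describes a family by a distortion $\kappa$ and a rank or block size $r$. Our main result, Theorem 4.5, approximates the entropy of such a mixture to within $\varepsilon$ in

$$\mathrm{poly}(M,d)+\exp\big(O(\kappa^2r^4\log^{16}(M\kappa r/\varepsilon))\big)$$

real operations. The dimension enters only through a fixed polynomial. All diagonal mixtures have $\kappa=r=1$, however different their variances are.

The difficulty is that a component can be polynomially narrower than its neighbor and still affect the answer. The integrand is then far from smooth at the scale of that neighbor. We integrate with a sum of small moment-matching steps of geometrically decreasing size. In each step the slowly varying parts of the likelihood ratios are expanded in a Taylor series. The narrow parts behave like a Boolean formula of small width, which we control by Fourier analysis (Theorem 3.4). A central limit argument removes the dimension (Lemma 4.2).

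## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$. The letters $C,c$ denote positive absolute constants that may change between uses. Arithmetic, comparisons, $\exp$, $\log$ and square roots of real numbers have unit cost. A symmetric $d\times d$ eigendecomposition costs $O(d^3)$.

### 2.1 Gaussian Mixture Entropy

Let $p=\sum_{i=1}^Mw_ip_i$, where $w_i>0$, $\sum_iw_i=1$ and $p_i=\mathcal N(\mu_i,\Sigma_i)$ is nondegenerate. Then

$$H(p)=-\int p\log p=\sum_iw_iH(p_i)-\sum_iw_i\,\mathbb E_{p_i}\log\frac p{p_i}.\tag{1}$$

Since $H(p_i)=\frac12\log\det(2\pi e\Sigma_i)$, only the last sum needs approximation.

### 2.2 Structured Covariances

**Definition 2.1** (Structured Covariances). Let $\kappa\ge1$ and let $r\ge1$ be an integer. A family $(\Sigma_j)$ is *$(\kappa,r)$-structured* if there are an invertible matrix $\Omega$ and a partition of the coordinates into blocks of size at most $r$ such that, for every $j$,

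$$\Omega\Sigma_j\Omega^T=\Sigma_j'+R_j,\qquad D_j\preceq\Sigma_j'\preceq\kappa D_j .$$

Here $D_j\succ0$ is block diagonal for that partition, and $R_j\succeq0$ has rank at most $r$.

The magnitudes of $D_j$ and $R_j$ are unrestricted. The main examples are the following.

| Covariances | $(\kappa,r)$ |
|---|---|
| Shared, spherical, diagonal or commuting | $(1,1)$ |
| Factor analyzers with $r$ factors and component-specific diagonal noise | $(1,r)$ |
| Block diagonal with common blocks of size at most $r$ | $(1,r)$ |
| Full, with correlation matrices of condition number at most $\kappa$ | $(\kappa,1)$ |

### 2.3 Cubature Rules

A *degree-$K$ rule* for a Gaussian law is a random vector with the same moments up to total degree $K$. For $\mathcal N(0,I_n)$, a rule supported on at most $\binom{n+K}K\le(n+1)^K$ points can be built in $(n+1)^{O(K)}$ operations. One adds Gauss–Hermite coordinates one at a time, and after each addition removes surplus points by Carathéodory's reduction [4].

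## 3 Convergence of Cascaded Cubature

We first show that the existing series cannot give the desired bound, and then introduce the integration rule that does. The proofs for this section and the next appear in the Appendix.

### 3.1 Dimension Dependence of the Taylor and Legendre Series

The estimators of [3] replace $\log y$ by a polynomial of degree $N$ and substitute $y=p(x)$. The polynomial is either the Taylor polynomial at a center $a>\frac12\max p$, or the Legendre projection on $[0,a]$ with $a>\max p$.

**Proposition 3.1** (Exponential Order Is Necessary). *If $p$ is a single Gaussian on $\mathbb R^d$ and $N\ge1$, both estimators satisfy $H(p)-\hat H_N\ge d/2-3-2\log N$.*

The cause is that a typical value of $p$ is exponentially smaller than its maximum. We therefore work with the likelihood ratios in Eqn. (1).

### 3.2 Smoothing of Conjunctions

A *soft conjunction of width $m$* is a finite product of measurable $[0,1]$-valued functions, each depending on at most $m$ coordinates. The factors may be discontinuous, and there may be any number of them.

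**Lemma 3.2** (Moment Matching for Soft Conjunctions). *Let $K\ge2$ be even. Let $Z$ be a degree-$K$ rule for a centered Gaussian vector $Z'\in\mathbb R^n$ whose coordinates have variance at most $\theta^2$. Let $G\sim\mathcal N(0,I_n)$ be independent of both, and put $\xi=n^2(C\theta mK)^K$. Every soft conjunction $g$ of width $m$ satisfies*

$$|\mathbb Eg(Z+G)-\mathbb Eg(Z'+G)|\le\xi .$$

*If $u$ depends on at most $m$ coordinates and has second moment at most $N^2$ at both $Z+G$ and $Z'+G$, then the two expectations of $gu$ differ by at most $4N\sqrt\xi$.*

### 3.3 The Cascade

Lemma 3.2 replaces only a small part of a Gaussian vector by a rule. To replace all of it we iterate, following Kane [9]. For independent copies $Z_t$ of a rule $Z$, define the *cascade*

$$Z^{\eta,T}=\eta\sum_{t=0}^{T-1}(1-\eta^2)^{t/2}Z_t .\tag{2}$$

We apply it to functions of quadratics, each of which may be steep in a few coordinates.

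**Definition 3.3** (Admissible Quadratics). Let $X\sim\mathcal N(0,\Sigma)$ on $\mathbb R^n$ with $I\preceq\Sigma\preceq\kappa I$. Let $k\ge2$ be even with $n,M,\kappa\le e^k$, and let $m\ge1$. Polynomials $h_1,\dots,h_M$ are *$(k,\kappa,m)$-admissible* if $h_j=a_j-\frac12|b_j|^2$, where:

1. $a_j$ has degree at most two, $\|a_j(X)\|_2\le k$, and $\|h_j(X)\|_2\le e^k$;
2. $b_j:\mathbb R^n\to\mathbb R^k$ is affine with linear part $B_j$, and there is a set $I_j$ of at most $m$ coordinates such that $|B_jv|\le2\sqrt\kappa\,|v|$ whenever $v$ vanishes on $I_j$.

**Theorem 3.4** (Convergence of the Cascade). *There are an absolute integer $C_0$ and an absolute constant $c_0>0$ with the following property. Let $h_1,\dots,h_M$ be $(k,\kappa,m)$-admissible, let $0\le\lambda_j\le e^k$, and let $f=\exp(-\sum_j\lambda_je^{h_j})$. Put*

$$K=C_0k^2,\qquad\eta=\frac{c_0}{\kappa mk^5},\qquad T=\lceil6k/\eta^2\rceil .\tag{3}$$

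*Then every degree-$K$ rule $Y$ for $X$ satisfies*

$$|\mathbb Ef(Y^{\eta,T})-\mathbb Ef(X)|\le35MT\,2^{-k}.$$

The theorem holds for every rule, and linear maps preserve moment matching. As a result, the algorithm never has to find the coordinates in which the quadratics are admissible.

## 4 GMM Entropy Approximation

Fix a reference Gaussian $p_0$, a GMM $q=\sum_{j=1}^Mw_jq_j$ and $0<\gamma\le\frac12$. We first approximate $\mathbb E_{p_0}\ell_\gamma(q/p_0)$, where

$$\ell_\gamma(s)=\log\frac{\gamma+s}{1+\gamma s}=\log\gamma+\int_0^\infty(1-e^{-\lambda s})\,\frac{e^{-\gamma\lambda}-e^{-\lambda/\gamma}}\lambda\,d\lambda .\tag{4}$$

This regularized logarithm is increasing. Its integral form, which follows from Frullani's formula, connects it to Theorem 3.4.

### 4.1 Overlapping Components

Put $L=\log(3M/\gamma^2)$. We retain only the components in

$$J=\Big\{j:\int\sqrt{p_0q_j}\ge e^{-L}\Big\},$$

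a set that can be found in closed form. For $j\in J$ let $h_j=\log(q_j/p_0)$.

For each $j$ there are affine coordinates $z$ in which $p_0=\mathcal N(0,I)$ and $q_j=\prod_l\mathcal N(\nu_l,s_l^2)$. Call direction $l$ *thin* for $j$ if $s_l<\frac12$. Define

$$b_j=\big((z_l-\nu_l)/s_l\big)_{l\text{ thin}},\qquad a_j=h_j+\tfrac12|b_j|^2 .$$

**Lemma 4.1** (Log-Ratio of Overlapping Gaussians). *Each $j\in J$ has at most $CL$ thin directions. With norms taken under $p_0$,*

$$\|a_j\|_2\le CL,\qquad\|h_j\|_2\le e^{CL},\qquad\sum_{l\text{ not thin}}(1-s_l^{-2})^2\le CL .$$

### 4.2 Removing the Dimension

Choose one affine coordinate system with $p_0=\mathcal N(0,I)$, and write $h_j(z)=z^TA_jz+\langle t_j,z\rangle+\text{const}$ with $A_j$ symmetric. Put $\delta=c\gamma/(M^2\sqrt L)$ for a small absolute $c$. Let $U$ be the span of the $t_j$ and of all eigenvectors of the $A_j$ with eigenvalue larger than $\delta$ in magnitude, over $j\in J$.

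Let $\Pi$ be the orthogonal projection onto $U^\perp$, and let $A_j'=\Pi A_j\Pi$. Take a centered Gaussian vector $(N_j)$, independent of $z$, with covariances $2\operatorname{tr}(A_j'A_l')$. Define

$$\tilde h_j=h_j(z)-\big(z^TA_j'z-\operatorname{tr}A_j'\big)+N_j,\qquad F(h)=\ell_\gamma\Big(\sum_{j\in J}w_je^{h_j}\Big).\tag{5}$$

**Lemma 4.2** (Dimension Reduction). *The $\tilde h_j$ are polynomials of degree at most two in a standard Gaussian vector $\zeta\in\mathbb R^n$ with $n\le(M/\gamma)^C$. Their coefficients can be computed in $\mathrm{poly}(M,d)$ operations, and*

$$|\mathbb EF(h(z))-\mathbb EF(\tilde h(\zeta))|\le\gamma/3 .$$

Lemmas 4.1 and 4.2 hold for arbitrary covariances. The structural condition is used only in the next statement.

**Lemma 4.3** (Structure Implies Admissibility). *Suppose the covariances of $p_0$ and of the $q_j$, $j\in J$, form a $(\kappa,r)$-structured family. Let $k\ge C\log(M\kappa r/\gamma)$ be even. Then there are a centered Gaussian vector $X$ and a linear map $\Gamma$ such that $\Gamma X\sim\mathcal N(0,I_n)$ and the polynomials $\tilde h_j\circ\Gamma$ are $(k,\kappa,3r^2k)$-admissible.*

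### 4.3 The Estimator

Let $k$ be the least even integer exceeding $C\log(M\kappa r/\gamma)$, for a large absolute $C$. Choose $K,\eta,T$ by Eqn. (3) with $m=3r^2k$. Let $Z$ be the finite degree-$K$ rule for $\mathcal N(0,I_n)$ from Sec. 2.3, and define

$$\hat E_\gamma(p_0,q)=\mathbb E\,F\big(\tilde h(Z^{\eta,T})\big).\tag{6}$$

This expectation is a finite sum with positive weights, and the algorithm evaluates all of its terms.

**Theorem 4.4** (Approximation of the Regularized Log-Ratio). *If the covariances of $p_0,q_1,\dots,q_M$ are $(\kappa,r)$-structured, then*

$$|\hat E_\gamma(p_0,q)-\mathbb E_{p_0}\ell_\gamma(q/p_0)|\le\gamma .$$

*Computing $\hat E_\gamma$ takes $\mathrm{poly}(M,d)+\exp(O(\kappa^2r^4\log^{16}(M\kappa r/\gamma)))$ operations.*

Taking each component in turn as the reference gives our main result.

**Theorem 4.5** (Deterministic Approximation of the GMM Entropy). *Let $p$ be an $M$-component GMM on $\mathbb R^d$ with $(\kappa,r)$-structured covariances. Let $0<\varepsilon\le\frac12$ and $\gamma=\varepsilon/(M+2)$. Then*

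$$\hat H=\sum_{i=1}^Mw_i\big(H(p_i)-\hat E_\gamma(p_i,p)\big)$$

*satisfies $\hat H-\varepsilon\le H(p)\le\hat H+\varepsilon$. Given the mixture parameters and the numbers $\kappa,r,\varepsilon$, it is computed deterministically in*

$$\mathrm{poly}(M,d)+\exp\big(O(\kappa^2r^4\log^{16}(M\kappa r/\varepsilon))\big)$$

*operations. The matrices and the partition in Definition 2.1 need not be known.*

An extension to cross-entropy, which needs an additional hypothesis, is given in A.3.

## 5 Related Work

The closest work is that of Dahlke and Pacheco [3], whose polynomials in the density were developed further by Joudeh and Škorić [8]. Other deterministic approaches include expansion around the component means [7], Gauss–Hermite quadrature [18] and pairwise bounds [10]. Certified bounds are available for univariate mixtures [14] and for isotropic mixtures [13]. For the related problem of total variation between mixtures of product distributions, Fu [6] gives a deterministic relative approximation that is polynomial when the number of components is fixed. We know of no earlier deterministic entropy guarantee for unequal covariances, even diagonal ones, that is polynomial in $d$ and quasi-polynomial in both $M$ and $1/\varepsilon$.

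General derandomization results do not directly give such a bound. The generator of Chattopadhyay, De and Servedio [1] has seed length polylogarithmic in the number of constraints, but it treats linear constraints and its seed is polynomial in $1/\varepsilon$. The generator of Yao and Zhao [19] allows quadratic constraints, with seed length polynomial in their number and in $1/\varepsilon$.

Several of our tools come from that literature:

- Geometrically weighted sums of moment-matching vectors were used by Kane [9] for a single quadratic threshold. Iterated cubature also appears in [11].
- O'Donnell, Servedio and Tan [17] split halfspaces into sparse and small parts, and treat the resulting Taylor coefficients as Boolean formulas.
- Fourier growth bounds were used to justify small pseudorandom steps in [2]. The bound we need is Mansour's [12].
- De, Diakonikolas and Servedio [5] replace quadratics with small eigenvalues by Gaussians in deterministic counting. Our proof of Lemma 4.2 uses the integration-by-parts method of [15].

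Our contribution is Theorem 3.4, which handles many quadratics with different narrow directions at inverse-polynomial error, together with the reduction of mixture entropy to it.

## 6 Limitations

Every GMM is $(\kappa,r)$-structured for some parameters, but our bound is quasi-polynomial only when they are polylogarithmic. We do not obtain such a bound for ill-conditioned covariances whose narrow directions have no common sparse description. The exponent 16 and the constants have not been optimized. The algorithm is not practical as stated, and we report no experiments. Costs are counted in real arithmetic, and the error is additive.

## 7 Discussion

For the standard structured covariance families, certified deterministic approximation of the GMM entropy requires exponential cost in neither the dimension nor the number of components. Dimension can be removed in polynomial time for every GMM. Within a structured family, large differences in scale add no cost beyond the quasi-polynomial bound.

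Two questions remain. One is whether the bound can be made fully polynomial. The other is whether Definition 2.1 can be dropped. With the present method, this would require a version of Lemma 3.2 in which the factors depend on a few arbitrary linear forms instead of a few coordinates.

## A Appendix

We use three standard facts.

**(F1)** Gaussian hypercontractivity [16, Chapters 9 and 11]. For $k\ge2$, a polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_k\le k\|Y\|_2$. An affine vector-valued $Y$ satisfies $\|Y\|_k\le\sqrt k\,\|Y\|_2$.

**(F2)** If $a(x)=x^TAx+\langle t,x\rangle+\text{const}$ with $A$ symmetric, and $X\sim\mathcal N(0,\Sigma)$, then

$$\operatorname{Var}a(X)=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+|\Sigma^{1/2}t|^2 .$$

When $\Sigma\succeq I$, this gives $\|A\|_F\le\|a(X)\|_2$ and $\mathbb E|\nabla a(X)|^2\le2\|a(X)\|_2^2$.

**(F3)** Mansour's bound [12; 16, Section 4.4]. If $g:\{\pm1\}^n\to\{0,1\}$ is a DNF or CNF formula of width $m$, then for $K\ge1$ its Fourier coefficients satisfy $\sum_{|S|\le K}|\hat g(S)|\le(Cm)^K$.

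### A.1 Section 3 Proofs

**Proof of Proposition 3.1.** A Gaussian has $H(p)=-\log\max p+d/2$. Since $|1-p/a|\le1$, the Taylor estimator satisfies

$$\hat H_N=-\log a+\sum_{n=1}^N\frac{\mathbb E_p(1-p/a)^n}n\le-\log a+1+\log N .$$

The Legendre expansion of $\log y$ on $[0,a]$ is

$$\log a-1+\sum_{n\ge1}(-1)^{n+1}\Big(\frac1n+\frac1{n+1}\Big)P_n(2y/a-1).$$

As $|P_n|\le1$ on $[-1,1]$, the Legendre estimator is at most $-\log a+3+2\log N$. The respective lower bounds on $a$ give the claim. ∎

**Proof of Lemma 3.2.** Each factor $\varphi$ of $g$ equals $\int_0^1\mathbf 1\{\varphi>t\}\,dt$. By averaging, we may assume that all factors are $\{0,1\}$-valued.

Let $\Psi(y)=\mathbb Eg(y+G)$. With $\mathrm{He}_i$ the Hermite polynomials,

$$\partial^\alpha\Psi(y)=\mathbb E\Big[g(y+G)\prod_l\mathrm{He}_{\alpha_l}(G_l)\Big].$$

Let $G'$ be an independent copy of $G$. For $s\in\{\pm1\}^n$, let $G^s$ take coordinate $l$ from $G$ if $s_l=1$ and from $G'$ otherwise. For fixed $G,G'$, the function $g_*(s)=g(y+G^s)$ is a CNF of width $m$. If $S$ is the support of $\alpha$, then

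$$\partial^\alpha\Psi(y)=\mathbb E\Big[\hat g_*(S)\prod_{l\in S}\big(\mathrm{He}_{\alpha_l}(G_l)-\mathrm{He}_{\alpha_l}(G_l')\big)\Big].\tag{7}$$

To see this, expand $\hat g_*(S)=\mathbb E_s[g_*(s)\prod_{l\in S}s_l]$. The signs turn each difference into $\mathrm{He}_{\alpha_l}(G^s_l)-\mathrm{He}_{\alpha_l}(G^{-s}_l)$. The pair $(G^s,G^{-s})$ has the law of $(G,G')$, and Hermite polynomials of positive degree have mean zero.

Put $V=1+\max_l\max(|G_l|,|G_l'|)$. Cauchy's estimate for the generating function $e^{tx-t^2/2}$ on $|t|=1/V$ gives $|\mathrm{He}_i(x)|/i!\le eV^i$ for $|x|\le V-1$. At most $2^K$ multi-indices of order $K$ have a given support. Hence Eqn. (7) and (F3) give, uniformly in $y$,

$$\sum_{|\alpha|=K}\frac{|\partial^\alpha\Psi(y)|}{\alpha!}\le(Cm)^K\,\mathbb EV^K\le n(Cm\sqrt K)^K .$$

Thus $\Psi(z)$ differs from its Taylor polynomial of degree $K-1$ at zero by at most $n(Cm\sqrt K)^K\max_l|z_l|^K$. That polynomial has equal expectations at $Z$ and $Z'$. For both vectors, the expectation of $\max_l|z_l|^K\le\sum_lz_l^K$ is at most $n(\theta\sqrt K)^K$. This proves the first claim.

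For the second, write

$$gu=\int_0^\infty\big(g\mathbf 1\{u>t\}-g\mathbf 1\{u<-t\}\big)\,dt .$$

Both terms in the integrand are soft conjunctions of width $m$. The range $t\le\tau$ contributes at most $2\xi\tau$ to the difference of expectations, and the range $t>\tau$ contributes at most $2N^2/\tau$. Take $\tau=N/\sqrt\xi$. ∎

**Proof of Theorem 3.4.** Put $\sigma_t=(1-\eta^2)^{t/2}$ and $\rho=1/(200\sqrt\kappa\,k^2)$. We take $c_0\le1/200$, so that $\eta\sqrt\kappa\le\rho$. With $X$ independent of the $Y_s$, define

$$X^{(t)}=\eta\sum_{s<t}\sigma_sY_s+\sigma_tX .$$

Then $X^{(0)}=X$ and $X^{(T)}=Y^{\eta,T}+\sigma_TX$. Steps 1–4 prove that

$$|\mathbb Ef(X^{(t+1)})-\mathbb Ef(X^{(t)})|\le31M2^{-k}.\tag{8}$$

*Step 1: isolating a small increment.* Take independent vectors $G\sim\mathcal N(0,I)$ and $G_1\sim\mathcal N(0,(1-\eta^2)\Sigma-\rho^2I)$. Set

$$y=\eta\sum_{s<t}\sigma_sY_s+\sigma_tG_1,\qquad v=\sigma_t(\eta Y_*+\rho G).$$

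If $Y_*=Y_t$, then $y+v$ has the law of $X^{(t+1)}$. If $Y_*$ is an independent $\mathcal N(0,\Sigma)$ vector, it has the law of $X^{(t)}$.

In both cases $v$ is independent of $y$ and $\operatorname{Cov}v\preceq2\rho^2I$. Moments of $(y,v)$ up to degree $K\ge4k$ can be computed as if every rule were Gaussian, in which case $y+v\sim\mathcal N(0,\Sigma)$.

Let $v_{I_j}$ denote $v$ with the coordinates outside $I_j$ set to zero. Define

$$\bar a_j=\mathbb E[a_j(y+v)\mid y],\qquad\delta_j^0=a_j(y+v)-\bar a_j,$$

$$\beta_j=b_j(y)+B_jv_{I_j},\qquad\delta_j^1=B_j(v-v_{I_j}).$$

These are the same polynomials in $(y,v)$ for both choices of $Y_*$, and

$$h_j(y+v)=\bar a_j+\delta^0_j-\tfrac12|\beta_j+\delta_j^1|^2 .$$

The Gaussian Poincaré inequality in $v$ and (F2) give $\|\delta_j^0\|_2\le2\rho k$. The map $v\mapsto\delta_j^1$ has rank at most $k$ and norm at most $2\sqrt\kappa$, so $\|\delta_j^1\|_2^2\le8\kappa k\rho^2$. By (F1),

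$$\|\delta_j^0\|_k\le2\rho k^2,\qquad\|\delta_j^1\|_k\le3\sqrt\kappa\,\rho k .$$

Put $\Delta=\max_j\max(4|\delta_j^0|,16k|\delta_j^1|)$. Each of these $2M$ quantities has $L^k$ norm at most $\frac14$, so

$$\mathbb E(2\Delta)^k\le2M2^{-k}.\tag{9}$$

Call $y$ *good* if $|\bar a_j|\le2k^2$ and $|\nabla a_j(y)|\le2k^2$ for all $j$. Note that $\nabla a_j(y)=\mathbb E[\nabla a_j(y+v)\mid y]$. Jensen's inequality, (F1) and (F2) bound the $L^k$ norms of both quantities by $k^2$. Hence $y$ is good except with probability at most $2M2^{-k}$. Fix a good $y$.

*Step 2: expanding the slowly varying parts.* For $\beta\in\mathbb R^k$ and $(\omega_0,\omega)\in\mathbb C\times\mathbb C^k$, let

$$\varphi_j(\beta;\omega_0,\omega)=\exp\big(-\lambda_je^{\bar a_j}e^{E}\big),\qquad E=\omega_0-\tfrac12\sum_l(\beta_l+\omega_l)^2 .$$

Then $f(y+v)=\prod_j\varphi_j(\beta_j;\delta_j^0,\delta_j^1)$ and $\lambda_je^{\bar a_j}\le e^{3k^2}$. We claim that, for every real $\beta$,

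$$|\varphi_j|\le e^{1/M}\quad\text{whenever }|\omega_0|\le\tfrac14\text{ and }|\omega|\le\tfrac1{16k}.\tag{10}$$

If $|\beta|\le4k$, then $|\operatorname{Im}E|<\pi/2$, so $|\varphi_j|\le1$. If $|\beta|>4k$, then $\operatorname{Re}E\le-|\beta|^2/4\le-4k^2$, so $|\varphi_j|\le\exp(e^{-k^2})\le e^{1/M}$.

Holding the $\beta_j$ fixed, let $P$ be the Taylor polynomial of $\prod_j\varphi_j$ of total degree $k-1$ in the variables $(\delta_j^0,\delta_j^1)_j$. By Eqn. (10), the entire function $\tau\mapsto\prod_j\varphi_j(\beta_j;\tau\delta_j^0,\tau\delta_j^1)$ is bounded by $e$ on $|\tau|\le1/\Delta$. Its $i$-th Taylor coefficient is therefore at most $e\Delta^i$ in magnitude.

If $\Delta\le\frac12$, then $|f-P|\le2e\Delta^k$. If $\Delta>\frac12$, then $|f-P|\le1+e\sum_{i<k}\Delta^i\le(1+2e)(2\Delta)^k$. In either case,

$$|f(y+v)-P|\le7(2\Delta)^k .\tag{11}$$

*Step 3: writing $P$ in terms of soft conjunctions.* We have

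$$P=\sum_{|\alpha|<k}\ \prod_j\varphi_{j,\alpha_j}(\beta_j)\,(\delta_j^0,\delta_j^1)^{\alpha_j},$$

a sum of at most $(M(k+1)+1)^k\le e^{Ck^2}$ terms. Each coefficient $\varphi_{j,\alpha_j}(\beta_j)$ depends on $v$ only through the coordinates in $I_j$. It lies in $[0,1]$ when $\alpha_j=0$. For the fewer than $k$ other indices $j$, Eqn. (10) and Cauchy's estimate bound it by $e(16k^{3/2})^{|\alpha_j|}$.

Let $A$ be the quadratic part of $a_j$, so that $\|A\|_F\le k$ by (F2). Then

$$\delta_j^0=\langle\nabla a_j(y),v\rangle+v^TAv-\operatorname{tr}(A\operatorname{Cov}v).$$

Since $y$ is good and $n\le e^k$, the absolute values of its coefficients as a polynomial in $v$ sum to at most $e^{Ck}$. The same holds for each entry of $\delta_j^1$. Expanding into monomials gives

$$P=\sum_sc_s\,g_s(v)\,u_s(v),\qquad\sum_s|c_s|\le e^{Ck^2}.$$

Here $g_s$ is a soft conjunction of width $m$. The factor $u_s$ is a monomial of degree at most $2k$, times a function of at most $km$ coordinates that is bounded by one. Thus $u_s$ depends on at most $3km$ coordinates. Its second moment is at most $(4k)^{2k}$ under both laws of $v$.

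*Step 4: replacing the increment.* Apply Lemma 3.2 to $v/(\sigma_t\rho)=(\eta/\rho)Y_*+G$, with width $3km$ and $\theta=\eta\sqrt\kappa/\rho=200\kappa k^2\eta$. Eqn. (3) gives $\xi\le n^2(Cc_0C_0)^K$.

The constants in Steps 1–3 do not depend on $C_0$ or $c_0$. Choose $C_0$ large, and then choose $c_0$ small enough that $\xi\le n^22^{-K}$. The two conditional expectations of $P$ then differ by at most

$$e^{Ck^2}\,n\,2^{-K/2}\le2^{-k}.$$

By Eqns. (9) and (11), replacing $f$ by $P$ on good $y$ costs at most $14M2^{-k}$ under each law. Since $0\le f\le1$, the remaining values of $y$ cost at most $2M2^{-k}$. Adding these bounds proves Eqn. (8).

*Step 5: removing the residual Gaussian.* The function $f$ is 1-Lipschitz in each value $h_j$. Put $x=Y^{\eta,T}$, which is centered with covariance at most $\Sigma$. If $A$ now denotes the quadratic part of $h_j$, then

$$h_j(x+\sigma_TX)-h_j(x)=\sigma_T\langle\nabla h_j(x),X\rangle+\sigma_T^2X^TAX .$$

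By (F2) and $\|h_j(X)\|_2\le e^k$, this has $L^1$ norm at most $3\sigma_Te^k+\sigma_T^2\sqrt n\,e^k\le4\sigma_Te^{2k}$. As $\sigma_T\le e^{-3k}$, removing $\sigma_TX$ costs at most $4Me^{-k}$. Summing Eqn. (8) over $t<T$ completes the proof. ∎

### A.2 Section 4 Proofs

**Proof of Lemma 4.1.** The Bhattacharyya formula gives $\sum_l\chi_l\le L$, where

$$\chi_l=\frac12\log\frac{1+s_l^2}{2s_l}+\frac{\nu_l^2}{4(1+s_l^2)} .$$

Direction $l$ contributes $z_l^2/2-(z_l-\nu_l)^2/(2s_l^2)-\log s_l$ to $h_j$.

If $l$ is thin, then $\chi_l\ge\frac12\log\frac54$, $\log(1/s_l)\le2\chi_l+\log2$ and $\nu_l^2\le5\chi_l$. There are therefore at most $CL$ thin directions. Each contributes $z_l^2/2-\log s_l$ to $a_j$, which has norm at most $C\chi_l$. The same inequalities give $\||b_j|^2\|_2\le e^{CL}$.

If $l$ is not thin, its contribution has mean and variance

$$\frac{1-s_l^{-2}}2-\log s_l-\frac{\nu_l^2}{2s_l^2}\qquad\text{and}\qquad\frac{(1-s_l^{-2})^2}2+\frac{\nu_l^2}{s_l^4}.$$

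Both are at most $C\chi_l$ in magnitude. For the terms in $\nu_l$ this follows from $s_l\ge\frac12$. The other terms vanish to second order at $s=1$ and are $O(\log s)$ at infinity. In comparison, $\log\frac{1+s^2}{2s}$ is positive except for an exact double zero at $s=1$, and is asymptotic to $\log s$.

By independence, the directions that are not thin contribute norm at most $C(L+\sqrt L)$ in total. All the claims follow. ∎

**Proof of Lemma 4.2.** The eigenvalues of $A_j$ are $(1-s_l^{-2})/2$. Those of thin directions exceed $\delta$ in magnitude, so the thin directions lie in $U$. Since $U^\perp$ lies in the span of the eigenvectors of $A_j$ with eigenvalue at most $\delta$ in magnitude, Lemma 4.1 gives

$$\dim U\le CML/\delta^2,\qquad\|A_j\Pi\|_{\rm op}\le\delta,\qquad\|A_j\Pi\|_F\le C\sqrt L .$$

Write $z=u+x$ with $u\in U$ and $x=\Pi z$, and put $e_j=2\Pi A_ju$. Then

$$\tilde h_j=h_j(u)+\operatorname{tr}A_j'+\langle e_j,z\rangle+N_j .$$

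This depends on $z$ only through its projection onto $U'=U+\sum_jA_jU$. Let $\zeta$ consist of orthonormal coordinates of that projection, together with $M$ standard normal variables generating $(N_j)$. Its dimension is at most $(M+1)\dim U+M\le(M/\gamma)^C$. It is also at most $d+M$, and the construction takes $\mathrm{poly}(M,d)$ operations.

For the error bound, condition on $u$. After subtracting the common shift $h^0_j=h_j(u)+\operatorname{tr}A'_j$, the vector $h$ becomes

$$V_j=x^TA_j'x-\operatorname{tr}A_j'+\langle e_j,x\rangle ,$$

while $\tilde h$ becomes a centered Gaussian vector with the same covariance. Let $\tilde V$ be an independent copy of the latter. For smooth $\psi$ with bounded gradient, Gaussian integration by parts gives

$$\mathbb E[V_j\psi(V)]=\sum_l\mathbb E[Q_{jl}\,\partial_l\psi(V)],\qquad Q_{jl}=\langle A_j'x+e_j,\,2A_l'x+e_l\rangle .$$

In particular, $\mathbb EQ_{jl}=\operatorname{Cov}(V_j,V_l)$. Integrating by parts in $\tilde V$ as well, we obtain

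$$\frac d{dt}\,\mathbb EF\big(h^0+\sqrt t\,V+\sqrt{1-t}\,\tilde V\big)=\frac12\sum_{j,l}\mathbb E\big[(Q_{jl}-\mathbb EQ_{jl})\,\partial_j\partial_lF\big].$$

The function $F$ is a difference of two log-sum-exp functions, so $|\partial_j\partial_lF|\le1$. Moreover,

$$Q_{jl}-\mathbb EQ_{jl}=2\big(x^TA_j'A_l'x-\operatorname{tr}(A_j'A_l')\big)+\langle A_j'e_l+2A_l'e_j,x\rangle$$

has $L^2$ norm at most $C\delta(\sqrt L+|e_j|+|e_l|)$. Now average over $u$, using $\mathbb E|e_j|^2\le4\|A_j\Pi\|_F^2\le CL$. The total error is at most $CM^2\delta\sqrt L$, which is at most $\gamma/3$ by the choice of $\delta$. ∎

**Proof of Lemma 4.3.** Write $\tilde h_j=\tilde a_j-\frac12|b_j|^2$. Thin directions lie in $U$, so $b_j$, and hence $\tilde a_j$, is a function of $\zeta$. By Eqn. (5), $\|\tilde a_j-a_j\|_2\le C\|A_j'\|_F\le C\sqrt L$. Lemma 4.1 now gives condition 1 of Definition 3.3. It also shows that $b_j$ has at most $k$ entries, and we pad it with zeros. It remains to choose coordinates.

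*Lifting.* Apply $\Omega$ and then the block-diagonal map $D_0^{-1/2}$. This preserves the decomposition in Definition 2.1 and makes $D_0=I$. Write $R_0=WW^T$ with $W\in\mathbb R^{d\times r}$. A sample of $p_0$ can be written as

$$\mu_0+X_1+WX_2,\qquad X_1\sim\mathcal N(0,\Sigma_0'),\quad X_2\sim\mathcal N(0,I_r),$$

with $X_1,X_2$ independent. Let an independent $X_3\sim\mathcal N(0,I_M)$ generate $(N_j)$. The vector $X=(X_1,X_2,X_3)$ has covariance between $I$ and $\kappa I$, and $\zeta=\Gamma X$ for a linear map $\Gamma$.

*Choosing $I_j$.* Call a block *small* for $j$ if $D_j$ has an eigenvalue below $1/(4\kappa)$ on it. Choose one such eigenvector from each small block. Every nonzero $u$ in their span with $R_ju=0$ satisfies

$$u^T\Sigma_ju\le\kappa\,u^TD_ju<\tfrac14|u|^2\le\tfrac14u^T\Sigma_0u .$$

By the Courant–Fischer theorem, the number of small blocks is at most $r$ plus the number of thin directions, and hence at most $r+k$.

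Let $I_j$ contain the coordinates of $X_1$ in small blocks and all coordinates of $X_2$. Then $|I_j|\le r(r+k)+r\le3r^2k$. Suppose $v=(v_1,0,v_3)$ vanishes on $I_j$. The entries of $b_j$ are some of the standardized coordinates of $q_j$, and $\Sigma_j\succeq D_j$, so

$$|B_jv|^2\le v_1^T\Sigma_j^{-1}v_1\le v_1^TD_j^{-1}v_1\le4\kappa|v|^2 .$$

This is condition 2.

*Discarding unused coordinates.* Let $\mathcal V$ be the span of the rows of $\Gamma$ and of the coordinate vectors indexed by $\bigcup_jI_j$. Replace $X$ by its orthogonal projection onto $\mathcal V$, expressed in an orthonormal basis that contains those coordinate vectors. This leaves $\Gamma X$ unchanged and preserves the covariance bounds and both conditions. The new dimension is at most $n+3Mr^2k\le e^k$. The choice of $k$ also gives $M,\kappa\le e^k$. ∎

**Proof of Theorem 4.4.** There are three errors.

First, for $s,t\ge0$ we have $0\le\ell_\gamma(s+t)-\ell_\gamma(s)\le\log(1+t/\gamma)\le\sqrt{t/\gamma}$. Discarding the components outside $J$ therefore costs at most

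$$\gamma^{-1/2}\sum_{j\notin J}\int\sqrt{p_0q_j}\le M\gamma^{-1/2}e^{-L}\le\gamma/3 .$$

Second, replacing $h$ by $\tilde h$ costs at most $\gamma/3$ by Lemma 4.2.

Third, we replace $\zeta$ by the cascade. Take $X$ and $\Gamma$ from Lemma 4.3, and let $\Sigma=\operatorname{Cov}X$. Since $\Gamma\Sigma\Gamma^T=I$, the vector $X^\perp=X-\Sigma\Gamma^T\Gamma X$ is independent of $\Gamma X$ and satisfies $\Gamma X^\perp=0$. With $Z$ independent of $X^\perp$, the vector $Y=\Sigma\Gamma^TZ+X^\perp$ is a degree-$K$ rule for $X$. Moreover, $\Gamma Y^{\eta,T}$ has the law of $Z^{\eta,T}$.

For each $\lambda\le e^k$, apply Theorem 3.4 with $\lambda_j=\lambda w_j$. The positive measure in Eqn. (4) has total mass $2\log(1/\gamma)$, and mass at most $e^{-k}/\gamma$ on $\lambda>e^k$. The third error is thus at most

$$70MT2^{-k}\log(1/\gamma)+e^{-k}/\gamma .$$

Since $T=O(\kappa^2r^4k^{13})$, this is at most $\gamma/3$ when the constant in the definition of $k$ is large.

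Finally, the sum in Eqn. (6) has at most $(n+1)^{KT}$ terms, where $K=O(k^2)$ and $\log(n+1)=O(k)$. Building the rule and evaluating the sum take $\exp(O(\kappa^2r^4k^{16}))$ operations. The remaining work takes $\mathrm{poly}(M,d)$ operations. ∎

**Proof of Theorem 4.5.** For $s>0$ we have $|\ell_\gamma(s)-\log s|\le\gamma/s+\gamma s$. The ratio $p/p_i$ is at least $w_i$ and has mean one under $p_i$. Hence

$$\sum_iw_i\,\mathbb E_{p_i}\big|\ell_\gamma(p/p_i)-\log(p/p_i)\big|\le\gamma(M+1).$$

Theorem 4.4 adds a weighted error of at most $\gamma$. By Eqn. (1), $|\hat H-H(p)|\le\gamma(M+2)=\varepsilon$. The cost of the $M$ applications of Theorem 4.4 is within the stated bound. ∎

### A.3 Extension to Cross-Entropy

For two different mixtures, $q/p_i$ has no automatic lower bound. A mild matching condition takes its place.

**Corollary A.1** (Cross-Entropy and KL Divergence). *Let $p=\sum_iw_ip_i$ and $q=\sum_jw_j'q_j$ have at most $M$ components each, and suppose all their covariances together are $(\kappa,r)$-structured. Let $\Lambda\ge1$, and suppose that for every $i$ there is a $j$ with*

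$$\mathrm{KL}(p_i\|q_j)+\log(1/w_j')\le\Lambda .$$

*Then, for $0<\varepsilon\le\frac12$, both $-\int p\log q$ and $\mathrm{KL}(p\|q)$ can be approximated deterministically to within $\varepsilon$ in $\mathrm{poly}(M,d)+\exp(\mathrm{poly}(\kappa,r,\Lambda,\log(M/\varepsilon)))$ operations.*

*Proof.* Fix $i$ and a corresponding $j$. Under $p_i$, let $S=q/p_i$ and $Y=\log(p_i/(w_j'q_j))$, so that $1/S\le e^Y$. We have $\mathbb EY\le\Lambda$ and $\mathbb Ee^{-Y}\le1$, hence $\|Y\|_1\le\Lambda+2$.

The variable $Y$ is a polynomial of degree at most two. Hölder's inequality $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$ and (F1) give $\|Y\|_k\le Ck\Lambda$ for all $k\ge1$. Therefore $\mathbb Ee^{\theta Y}\le2$ for $\theta=c/\Lambda\le1$. Using $\log(1+t)\le t^\theta/\theta$, we obtain

$$\mathbb E|\ell_\gamma(S)-\log S|\le\mathbb E\log(1+\gamma e^Y)+\gamma\,\mathbb ES\le2\gamma^\theta/\theta+\gamma .$$

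Choose $\log(1/\gamma)=C\Lambda\log(\Lambda/\varepsilon)$, and apply Theorem 4.4 to each term of

$$-\int p\log q=\sum_iw_i\big(H(p_i)-\mathbb E_{p_i}\log(q/p_i)\big).$$

This approximates the cross-entropy to within $\varepsilon/2$. Subtracting the estimate of Theorem 4.5 at accuracy $\varepsilon/2$ gives the KL divergence. ∎
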